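# Quantization on Irregular Supports: Self-Similar Sets below the Hexagonal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what remains of the Theorem of Zador, for squared Euclidean error and densities with respect to Hausdorff measure, when the support is not regular. We construct two-dimensional self-similar Cantor sets in $\mathbb R^3$ on which Zador's formula holds for every distribution, with a constant strictly smaller than the hexagonal constant of regular surfaces. All larger constants occur as well, the hexagonal one included. In dimension one no set has a smaller constant than a segment. For sets of fixed dimension $s>1$ in a fixed $\mathbb R^d$, the constants are bounded away from Zador's ball bound.

*AMS subject classifications.* Primary 60D05; secondary 28A75, 28A80, 62H30.

*Key words and phrases.* Quantization error, Theorem of Zador, irregular sets, self-similar sets, hexagonal lattice.

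## 1 Introduction

The quantization error of a finite measure $P$ on $\mathbb R^d$ is
$$\Delta_n(P)=\inf_{|O|\le n}\int \operatorname{dist}(x,O)^2\,dP(x).$$
The Theorem of Zador [17], [7] gives its asymptotic behavior in terms of the Lebesgue density of $P$. Pötzelberger [13] carried the theorem over to lower-dimensional supports. Let $\mathcal H^s$ be Hausdorff measure, defined through the sums $\sum\operatorname{diam}(U_i)^s$. Let $E$ be an $s$-set, i.e. a Borel set with $0<\mathcal H^s(E)<\infty$. For a distribution $P$ on $E$ let $p$ be the density of its absolutely continuous part with respect to $\mathcal H^s_{|E}$, and put
$$I_E(P)=\int p^{s/(s+2)}\,d\mathcal H^s_{|E}.$$
Suppose that $E$ is regular, i.e. $s$ is an integer and $E$ is rectifiable. For the squared norm, Theorem 2 of [13] states, under a tangent condition and an integrability condition on $P$, that
$$\lim_{n\to\infty}n^{2/s}\Delta_n(P)=c\,I_E(P)^{1+2/s},\tag{1}$$
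where $c=c_R(s)$ depends only on $s$. Aydın [1] proves (1) for rectifiable measures under a more general tail condition. We have $c_R(1)=1/12$, and the optimality of the hexagonal lattice (Fejes Tóth [5]) gives
$$c_R(2)=\frac\pi4\,G=0.12595\ldots,\qquad G=\frac5{18\sqrt3}.$$

Less is known for irregular sets. Aydın [1, Theorem 1.4] gives upper and lower bounds in terms of densities, with constants that do not match. For non-arithmetic self-similar distributions satisfying a separation condition, the limit in (1) exists (Pötzelberger [14], Graf and Luschgy [8]). To our knowledge it has not been decided whether such a limit can lie below the value prescribed by $c_R(s)$.

We say that $E$ *has the Zador constant* $c$ if (1) holds for every distribution $P$ on $E$. Irregular sets are more scattered than regular sets of the same Hausdorff measure. For instance, their packing measure is strictly larger (Saint Raymond and Tricot [15]). One might therefore expect that the inequality "$\ge$" in (1), with $c=c_R(s)$, holds without regularity, and that equality detects regularity. Both expectations fail. We prove the following.

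1. There is $c_0<c_R(2)$ such that every $c\ge c_0$ is the Zador constant of a self-similar $2$-set in $\mathbb R^3$ which contains no regular $2$-set (Theorem 3).

2. On every $s$-set the lower limit in (1) is bounded below with the ball constant
$$c_B(s)=\frac{s}{4(s+2)}$$
(Theorem 1). For each integer $s$ this bound is attained in $\mathbb R^{s+1}$ (Example 1). Since $c_B(1)=c_R(1)$, two-dimensional sets in $\mathbb R^3$ are the first case in which a constant below $c_R(s)$ is possible.

3. For $s>1$, the Zador constants of $s$-sets in $\mathbb R^d$ exceed $c_B(s)$ by an amount depending only on $s$ and $d$ (Theorem 2).

Theorem 1 combines Zador's comparison with balls and a classical density theorem, and is close to the lower bound in [1]. The new results are Example 1 and Theorems 2 and 3.

The construction behind Theorem 3 starts from a simple computation. At a vertex of a regular hexagon, the squared distance to the center is $12/5$ times its mean over the hexagon. Removing a fraction $\epsilon$ of the plane near the vertices of the hexagonal tiling thus lowers the error by the fraction $\frac{12}5\epsilon$, whereas the right side of (1) drops by only $2\epsilon$.

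Three difficulties have to be overcome. The same holes must lie at vertices for a long range of resolutions. They must cost almost nothing at nearly all other resolutions. Finally, the lost area must be restored without creating sets of excessive density, because these would lower the Hausdorff measure of the limit set. We use sparse clusters of holes, each cut into a bump that supplies exactly the missing area.

**Notation.** $B(x,r)$ and $\bar B(x,r)$ are the open and the closed ball. For a planar region, $|\cdot|$ denotes area. Two measures of equal mass are *$t$-close* if they have a coupling concentrated on pairs at distance at most $t$. In dimension two we replace the constraint on $|O|$ by a penalty, as in optimal location problems (see e.g. [3]):
$$\Phi(\mu,r)=\inf_{1\le|O|<\infty}\Big\{\frac{36}{5r^2}\int\operatorname{dist}(x,O)^2d\mu(x)+\frac{\sqrt3}2r^2|O|\Big\}.\tag{2}$$
For planar Lebesgue measure and a hexagonal lattice of spacing $r$, each of the two terms equals $1$ per unit area.

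Section 2 contains the lower bounds. Section 3 studies a perforated surface, which Section 4 turns into a self-similar set. Auxiliary results are collected in Section 5.

## 2 Lower bounds for arbitrary supports

Let $g_{a,t}(x)=(1-\|x-a\|^2/t^2)_+$. For every finite $O$,
$$\operatorname{dist}(x,O)^2/t^2-1+\sum_{a\in O}g_{a,t}(x)\ge0.\tag{3}$$
Equality holds exactly when $x$ lies in at least one of the balls $\bar B(a,t)$ and in at most one of the balls $B(a,t)$. If $\mu(B(a,\rho))\le(2\rho)^s$ for $\rho\le t$, then
$$\int g_{a,t}\,d\mu=\frac1{t^2}\int_0^t2\rho\,\mu(B(a,\rho))\,d\rho\le\frac{2(2t)^s}{s+2}.\tag{4}$$
Equality in (4) forces $\mu(B(a,\rho))=(2\rho)^s$ for all $\rho\le t$.

**THEOREM 1.** *Let $s>0$, let $E\subseteq\mathbb R^d$ be an $s$-set and let $P$ be a distribution on $E$. Then*
$$\liminf_{n\to\infty}n^{2/s}\Delta_n(P)\ge c_B(s)\,I_E(P)^{1+2/s}.$$

PROOF. Assume $I_E(P)>0$ and let $0<\epsilon<1$. In one of the sets $E_\delta$ of Lemma 3 choose finitely many disjoint compact sets $F_j$, and numbers $p_j>0$, such that $p\ge p_j$ on $F_j$ and
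$$I:=\sum_jp_j^{s/(s+2)}\mathcal H^s(F_j)\ge(1-\epsilon)I_E(P).$$
Define $t$ by $(1+\epsilon)n(2t)^s=I$, and let $t_j=tp_j^{-1/(s+2)}$. For large $n$, each point $a$ satisfies $\operatorname{dist}(a,F_j)<t_j$ for at most one $j$. Applying (3) and (4) on $F_j$ with radius $t_j$ gives
$$\Delta_n(P)\ge t^2I-n(1+\epsilon)t^2\frac{2(2t)^s}{s+2}=\frac{s}{s+2}t^2I=c_B(s)\frac{I^{1+2/s}}{((1+\epsilon)n)^{2/s}}.\qquad\square$$

**EXAMPLE 1.** For each $s\in\mathbb N$, equality holds in Theorem 1 for the uniform distribution on a compact $s$-set in $\mathbb R^{s+1}$.

Stage $j$ of the construction consists of $n_j$ horizontal $s$-dimensional balls of diameter $\delta_j$, with $n_0=\delta_0=1$. Given stage $j$, choose a small $\delta=\delta_{j+1}$. In each ball take the cubes that it contains from a grid of cubes of $\mathcal H^s$-measure $\delta^s$, using the same pattern in all balls. Replace each cube by the concentric ball of diameter $\delta$.

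Let $K=\lceil\delta^{-1/(s+2)}\rceil$. Number the $K^s$ residue classes of grid indices modulo $K$, and lift the balls of class $i$ by $iK\delta$. As $\delta\to0$, the heights tend to $0$, while the distances between the new balls, divided by $\delta$, tend to infinity.

If $(\delta_j)$ decreases fast enough, then $n_j\delta_j^s\downarrow m>0$ and the stages converge to a compact set $E$. Call the part of $E$ descending from a ball of stage $j$ a $j$-piece. Let $\mu$ give mass $m/n_j$ to every $j$-piece. By the choice of $(\delta_j)$ we may also assume that, for a null sequence $(\epsilon_j)$:

- each $j$-piece lies within $\epsilon_j\delta_j$ of its ball;
- distinct $j$-pieces have distance at least $\delta_j/\epsilon_j$;
- the mean squared distance of a $j$-piece from the center of its ball is at most $(c_B(s)+\epsilon_j)\delta_j^2$.

Covering $E$ by $j$-pieces shows $\mathcal H^s(E)\le m$. Conversely, let $U\subseteq E$ lie in one $j$-piece but not in one $(j+1)$-piece. Then $D=\operatorname{diam}U\ge\delta_{j+1}/\epsilon_{j+1}$. The cubes of the $(j+1)$-pieces meeting $U$ form a horizontal set of diameter at most $D+C\delta_{j+1}$. The isodiametric inequality yields $\mu(U)\le(1+C\epsilon_{j+1})^sD^s$. Since $j\to\infty$ as $D\to0$, we get $\mu\le\mathcal H^s_{|E}$, and hence $\mu=\mathcal H^s_{|E}$. Finally,
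$$n_j^{2/s}\Delta_{n_j}(\mu)\le(c_B(s)+\epsilon_j)\,m\,(n_j\delta_j^s)^{2/s}\to c_B(s)\,m^{1+2/s}.$$

For $s>1$ this cannot happen at all resolutions simultaneously.

**THEOREM 2.** *For $1<s\le d$ there is $\epsilon(s,d)>0$ such that every $s$-set $E\subseteq\mathbb R^d$ satisfies*
$$\limsup_{n\to\infty}n^{2/s}\Delta_n(\mathcal H^s_{|E})\ge(c_B(s)+\epsilon(s,d))\,\mathcal H^s(E)^{1+2/s}.$$
*In particular, every Zador constant of such a set is at least $c_B(s)+\epsilon(s,d)$.*

PROOF. Suppose not. By Lemma 3 there are measures $\mu_j$ of mass $m_j\in\,]0,\infty[$ such that $\mu_j(U)\le\operatorname{diam}(U)^s$ for all sufficiently small $U$, and
$$\limsup_nn^{2/s}\Delta_n(\mu_j)\le(c_B(s)+1/j)\,m_j^{1+2/s}.$$

*Step 1: an extremal measure.* For small $t$ take a nearly optimal quantizer $O_{j,t}$ of size $\lceil m_j/(2t)^s\rceil$. Define its *defect* as the sum of two nonnegative measures. The first has the left side of (3) as its $\mu_j$-density. The second has at each $a\in O_{j,t}$ an atom equal to the difference of the two sides of the inequality (4). The total defect is
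$$t^{-2}\int\operatorname{dist}(x,O_{j,t})^2d\mu_j-m_j+|O_{j,t}|\frac{2(2t)^s}{s+2}.$$
For all sufficiently small $t$ this is at most $\epsilon_jm_j$, where $\epsilon_j\to0$.

Choose $\tau_j$ so small that these bounds apply to all radii up to $j\tau_j$. Draw $x_j$ from $\mu_j/m_j$, apply the map $x\mapsto(x-x_j)/\tau_j$, and divide masses by $\tau_j^s$. Let $\nu_j$ and $O'_{j,t}$ be the images of $\mu_j$ and $O_{j,\tau_jt}$. For $t,R\le j$, Fubini's theorem bounds the expected rescaled defect in $B(0,R)$ by $(2R)^s\epsilon_j$. By Markov's inequality and a diagonal argument, we can fix the $x_j$ so that the defects tend to $0$ on bounded sets for every rational $t>0$, and so that $\operatorname{dist}(0,O'_{j,1})\le2$ for large $j$.

The number $|O'_{j,t}\cap B(0,R)|\cdot2(2t)^s/(s+2)$ is at most the sum of the defect and the $\nu_j$-mass of $B(0,R+t)$. It is therefore bounded in $j$. Along a subsequence, $\nu_j\to\nu$ vaguely and each $O'_{j,t}$ converges to a locally finite set $O_t$. We have $\nu(U)\le\operatorname{diam}(U)^s$ for all $U$. Let $S$ be the closed support of $\nu$. The equality cases of (3) and (4) give, for every rational $t>0$:

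(a) $\nu(B(a,\rho))=(2\rho)^s$ for $a\in O_t$ and $\rho\le t$;

(b) each point of $S$ lies in at least one $\bar B(a,t)$ and in at most one $B(a,t)$, $a\in O_t$.

Since $O_1\neq\emptyset$, also $S\ne\emptyset$.

*Step 2: symmetry.* If $a$ has the property in (a), then $S\cap B(a,t)$ is symmetric about $a$. This is Marstrand's reflection argument [10]. Let $a=0$, $x\in S$, $0<\|x\|<t$, and suppose $\nu(B(-x,\epsilon))=0$. For $\rho$ slightly less than $\|x\|$, the set
$$\big(B(0,\rho)\setminus B(-x,\epsilon)\big)\cup B(x,\|x\|-\rho)$$
has diameter at most $2\rho$ and mass greater than $(2\rho)^s$. This is impossible.

*Step 3: invariant directions.* For a linear subspace $V$, call $S$ *$V$-invariant* in an open ball $B$ if $(x+V)\cap B\subseteq S$ for all $x\in S\cap B$. Choose $V$ of maximal dimension such that this holds in some ball meeting $S$. After a translation and a rational dilation, $0\in S$ and $B=B(0,100)$. Let $\Pi$ be the projection onto $V^\perp$. Let $Y\subseteq S$ be the set of $a\in\bar B(0,10)$ with $\nu(B(a,\rho))=(2\rho)^s$ for all $\rho\le1$.

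We claim that $\Pi(Y)$ is finite. Otherwise there are $a_i\in Y$, $a_i\to a$, for which the vectors $v_i=\Pi(a_{i+1}-a_i)$ are nonzero and their directions converge to some $e\perp V$. Two reflections and a translation along $V$ show that $x\pm2v_i\in S$ whenever $x\in S\cap B(a,1/2)$ and $i$ is large. Iterating and using that $S$ is closed, we find that $S$ is $\mathbb Re$-invariant in $B(a,1/2)$. It is then $(V+\mathbb Re)$-invariant in $B(a,1/10)$, contrary to maximality.

*Step 4: contradiction.* Let $\dim V=0$. As $Y$ is finite, there are rationals $1\le t<t'\le2$ such that $O_t$ and $O_{t'}$ agree in $\bar B(0,10)$. Take $a\in O_t$ with $\|a\|\le2$. By (a) some $x\in S$ satisfies $t<\|x-a\|<t'$. By (b) it lies in $\bar B(b,t)$ for another $b\in O_t$. Then $x\in B(a,t')\cap B(b,t')$, contradicting (b) for $t'$.

Let $\dim V\ge2$, and take $a\in O_1$ with $\|a\|\le1$. Every point of the sphere $(a+V)\cap\partial B(a,1)$ is a limit of points of $S\setminus\bar B(a,1)$. The sphere is thus covered by finitely many other balls $\bar B(b,1)$, $b\in O_1$. Within $a+V$ none of these overlaps $B(a,1)$, so each contains at most one point of the sphere. This is absurd.

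Let $\dim V=1$. Choose a rational $t\in[1,2]$ which is not a distance between two points of $\Pi(Y)$, and $a\in O_t$ with $\|a\|\le2$. Use coordinates $(x_1,y)\in V\times V^\perp$ centered at $a$. No ball $\bar B(b,t)$, $b\in O_t$, which contains $(t,0)$ is tangent to the line $y=0$. By (b), exactly one such ball has $b=(b_1,b')\ne a$, and its chord on this line begins at $(t,0)$. If $(0,y)\in S$ and $y$ is small, (b) forces the chords of the two balls on the parallel line through $(0,y)$ to abut. Hence
$$\sqrt{t^2-\|y\|^2}+\sqrt{t^2-\|y-b'\|^2}=b_1.$$
Since $s>1$, lines are $\nu$-null, so there are arbitrarily small $y\ne0$ with $(0,y)\in S$. By Step 2 the equation holds at $y$, $0$ and $-y$. But its left side is strictly concave. $\square$

## 3 Quantization of a perforated surface

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{i\pi/3}$ and $\Lambda=\mathbb Z+\mathbb Z\omega$. This lattice is closed under multiplication. Its Voronoi hexagon has area $\sqrt3/2$ and squared circumradius $1/3$. A point $Z$ uniformly distributed on the hexagon satisfies
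$$\mathbb E|Z|^2=\frac5{36},\qquad\mathbb E\langle v,Z\rangle^2=\frac5{36}\cdot\frac{|v|^2}2.\tag{5}$$
Let $R=\{x+y\omega: x,y\in[-\frac12,\frac12]\}$. The rhombi $t(u+R)$, $u\in\Lambda$, are called *$t$-cells*.

Let $T$ be a large odd integer, so that the $T^j$-cells, $j\in\mathbb Z$, are nested. In Sections 3 and 4, asymptotic notation refers to $T\to\infty$ and is uniform in all other variables. The positive constants $C,c'$ do not depend on $T$. Put
$$k=(\log T)^3,\qquad W=kT,\qquad Q=T^{30}R,\qquad A=|Q|.$$

Fix a nonzero smooth function $\chi_1$ supported in the unit disc, with $|\nabla\chi_1|\le1$. Let $h_1$ be the $T^5\Lambda$-periodic extension of $k\chi_1(x/W)$. Then $|\nabla h_1|\le1/T$ and $\|h_1''\|\le C/(TW)$. Our unit of gain and loss is
$$\eta=\frac1A\int_Q\frac{|\nabla h_1|^2}2\,dx\asymp k^2T^{-10}.$$
Fix also a nonconstant smooth $\Lambda$-periodic function $\chi_2$ which vanishes near $\Lambda$, and let
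$$\beta^2=\eta k^{-1/12},\qquad h_2(x)=\beta T^5\chi_2(x/T^5),\qquad h=h_1+h_2,\qquad J=\sqrt{1+|\nabla h|^2}.$$
The only purpose of $h_2$ is to provide a small surplus of area.

Call a $T$-cell $q$ *perforated* if it meets the support of $h_1$. Such cells lie within $2W$ of $T^5\Lambda$, where $h_2=0$. From each of them remove the concentric open disc $H$, possibly empty, for which
$$\int_HJ=\int_q(J-1).$$
The right side is less than $1$, so these *holes* have radius less than $1$. There are $O(\eta A)$ holes in $Q$, with total area $(1+o(1))\eta A$.

Let $w=0$ on the holes and $w=J$ elsewhere. Then $w\le1+T^{-2}$, and
$$\int_qw=|q|\ \text{ on perforated cells},\qquad1\le w\le1+C\beta^2\ \text{ on the other cells}.\tag{6}$$
Let $\sigma$ be surface area on the graph of $h$. Let $\nu$ be its restriction to the part over $Q$ minus the holes. The horizontal projection of $\nu$ has density $w$ on $Q$, and $\nu(\mathbb R^3)/A-1\asymp\beta^2$.

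**LEMMA 1.** *For $0<r\le2T^{18}$,*
$$\frac{\Phi(\nu,r)}A\le2+\eta\,(e(r)+o(1)),\qquad e(r)=\begin{cases}0&\text{if }r\le1/k\text{ or }r\ge kW,\\-2/5&\text{if }k\le r\le T/k^4,\\1&\text{otherwise.}\end{cases}$$

PROOF. We use a translate $\Gamma$ of a lattice $\zeta\Lambda$ with $|\zeta|\sim r$. Let $a(x)$ be the point of $\Gamma$ nearest to $x$, and let $Z=x-a(x)$. We keep the points whose hexagons meet $Q$. The second term of (2) is then at most
$$A\,r^2|\zeta|^{-2}(1+O(T^{-12})).\tag{7}$$
Unless stated otherwise, $a$ is lifted to $(a,h(a))$. The error is then at most
$$\int_Qw(x)\big[|Z|^2+(h(x)-h(x-Z))^2\big]dx.\tag{8}$$

*Arbitrary $r$.* Take $\zeta=r$ and a uniformly random translation. For each $x$, $Z$ is uniform on the hexagon of $r\Lambda$. For fixed $z$, Jensen's inequality and periodicity give
$$\int_Q(h(x)-h(x-z))^2dx\le\int_Q\langle\nabla h,z\rangle^2dx.$$
By (5), the expectation of (8) is at most $\frac5{36}r^2A(1+\eta+o(\eta))$. This proves the bound with $e=1$.

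*The case $r\le1/k$.* Discard in addition the points whose hexagons lie inside holes. This does not affect (8). The discarded hexagons cover each hole up to an area $O(r)$. Thus (7) decreases by $(1+o(1))\eta A$.

*The case $r\ge kW$.* Use the random lattice, but lift $a$ to $(a,h_2(a))$. The squared vertical error is at most $2h_1(x)^2+C\beta^2r^2$. Since $\int_Qh_1^2\le C\eta W^2A$, it contributes $o(\eta)r^2A$.

*The case $k\le r\le T/k^4$.* For every real $y\ge1$ there is $\gamma(y)\in\Lambda\setminus\{0\}$ with
$$\big||\gamma(y)|-y\big|\le Cy^{-1/2},\qquad|\gamma(y)-y|\le Cy^{1/2}.\tag{9}$$
Indeed, take $\gamma=m+n\sqrt{-3}$ with $m=\lfloor y\rfloor$ and $n=\lfloor\sqrt{(y^2-m^2)/3}\rfloor\le\sqrt y$. Then $0\le y^2-|\gamma|^2\le3(2n+1)$. This is the argument of Bambah and Chowla [2]. Lattices of the form $\gamma^{-1}\Lambda$ are used for quantization on a torus by Tisdell, Choksi and Lu [16].

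We apply (9) twice, once for the spacing of the holes and once for the period. Let
$$\gamma_1=\gamma(T/r),\qquad y=\frac{T^5}{r|\gamma_1|}\asymp T^4,\qquad\gamma_2=\gamma(y),\qquad\zeta=\frac{T^5}{\gamma_1\gamma_2}.$$
Then $T^5\Lambda\subseteq\zeta\Lambda$. Since $T/r\ge k^4$,
$$|\zeta|=\frac{ry}{|\gamma_2|}=r(1+O(T^{-6})),\qquad\zeta\gamma_1=r|\gamma_1|\frac y{\gamma_2}=T+O(r/k^2).$$
Each hole has center $T^5v+Tu$ with $u,v\in\Lambda$ and $|u|\le2k$, and radius less than $1\le r/k$. It therefore lies within $O(r/k)$ of the point $T^5v+\zeta\gamma_1u\in\zeta\Lambda$.

Translate $\Gamma$ so that all points of $\zeta\Lambda$ are vertices of its hexagons, and put $m_\zeta=\frac5{36}|\zeta|^2$. On the holes $|Z|^2=(\frac{12}5+o(1))m_\zeta$. Now (8) is at most
$$\int_Q|Z|^2+\int_Q\frac{|\nabla h|^2}2|Z|^2+(1+T^{-2})\int_Q\big(h(x)-h(a(x))\big)^2-\int_{Q\cap\text{holes}}|Z|^2.$$
The first integral equals $m_\zeta A$ exactly, because $Q$ is a fundamental domain of a sublattice of $\zeta\Lambda$. The last one is $(\frac{12}5+o(1))\eta m_\zeta A$.

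Consider a hexagon with center $a$ which meets the support of $h_1$. There $\nabla h=\nabla h_1(a)+O(r/(TW))$. By (5), each of the two middle integrands has average
$$m_\zeta\Big(\text{average of }\tfrac12|\nabla h_1|^2+O\big(r/(T^2W)\big)\Big)$$
over the hexagon. These hexagons have total area $O(T^2\eta A)$, and $r/W\to0$. Elsewhere both integrands are $O(\beta^2r^2)$. Hence each middle integral is $(1+o(1))\eta m_\zeta A$.

With $\tau=|\zeta|^2/r^2$ we obtain
$$\Phi(\nu,r)/A\le\tau\big(1+2\eta-\tfrac{12}5\eta+o(\eta)\big)+\tau^{-1}(1+O(T^{-12})).$$
Since $\tau+\tau^{-1}=2+O(T^{-12})$, the assertion follows. $\square$

A set may contain part of the excess area of a cell without containing its hole. To compensate, we thin $\nu$ slightly. With $x$ the horizontal coordinate, let
$$\varphi(x)=k^{-1/2}T^{-2}\min\Big\{1,\frac{W^2}{\operatorname{dist}(x,T^5\Lambda)^2}\Big\},\qquad\nu'=(1-\varphi)\nu.$$
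The mean of $\varphi$ is $O(\eta k^{-1/2}\log T)=O(\eta k^{-1/6})=o(\beta^2)$. Therefore
$$\nu'(\mathbb R^3)/A-1\asymp\beta^2.\tag{10}$$

**LEMMA 2.** *Every Borel set $U\subseteq\mathbb R^3$ of diameter $D$ satisfies $\nu'(U)\le(1+C\beta^2)\frac\pi4D^2$.*

PROOF. Let $K$ be the closed convex hull of the horizontal projection of $U$, and let $v$ be the oscillation of $\nabla h$ on $K$. Project the graph orthogonally onto its tangent plane at a point over $K$. The projection is injective, and its Jacobian over $K$ is at least $1-Cv^2$. By the planar isodiametric inequality,
$$\sigma(U)\le(1+Cv^2)\tfrac\pi4D^2.\tag{11}$$

Let $D\le k^{2/3}T$. If $K$ misses the support of $h_1$, then $v\le C\beta$. Otherwise $v^2\le CD^2/(TW)^2\le Ck^{-2/3}T^{-2}$, while $\varphi\ge\frac14k^{-1/2}T^{-2}$ on $K$. In both cases (11) suffices.

Let $D>k^{2/3}T$. Let $n_K$ be the number of perforated cells meeting $\partial K$, and let $\varphi_K=\min_K\varphi$. Each of these cells contributes an excess less than $1$ to $\int_Kw$. So (6) gives
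$$\nu'(U)\le(1-\varphi_K)\big((1+C\beta^2)\tfrac\pi4D^2+n_K\big).$$
It is enough to show $n_K=o(\varphi_KD^2)$. Assume $n_K>0$, and put $D_1=\min\{D,W\}$ and $D_2=\min\{D,T^5\}$.

The set $K$ meets $O(D^2/D_2^2)$ of the discs of radius $2W$ centered on $T^5\Lambda$. Its intersection with each disc is convex with perimeter $O(D_1)$, so each disc contributes $O(D_1/T)$ to $n_K$. Moreover, $\operatorname{dist}(x,T^5\Lambda)\le2W+D_2$ on $K$, which gives
$$\varphi_K\ge\tfrac19k^{-1/2}T^{-2}D_1^2/D_2^2.$$
Consequently $n_K/(\varphi_KD^2)\le Ck^{1/2}T/D_1\le Ck^{-1/6}$. $\square$

## 4 Self-similar supports with a prescribed constant

**THEOREM 3.** *There is $c_0<c_R(2)$ with the following property. For every $c\ge c_0$ there is a self-similar $2$-set $E\subseteq\mathbb R^3$ with pairwise disjoint pieces, containing no regular $2$-set, such that every distribution $P$ on $E$ satisfies*
$$\lim_{n\to\infty}n\Delta_n(P)=c\Big(\int\sqrt p\;d\mathcal H^2_{|E}\Big)^2.$$

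PROOF. We approximate $\nu'$ by small copies of $Q$ and iterate. Let $\ell=T^{-25}$.

*Step 1: the similarities.* Let $q\subseteq Q$ be an $\ell$-cell which meets no hole, with center $x_q$. Consider the part over $q$ of the tangent plane to the graph at $x_q$. A grid of congruent copies of $\ell^2R$, called *tiles*, fills it up to a fraction $O(\ell)$. Discard tiles until their total area is
$$(1+O(\ell))\,(1-\varphi(x_q))J(x_q)|q|.$$
Translate each tile vertically so that its center lies on the graph. It is then within vertical distance $O(\ell^3)$ of the graph. Make all these choices $T^5\Lambda$-periodically.

Let $N$ be the number of tiles. The $\ell$-cells meeting the boundary of a given hole have total area $O(\ell)$. Hence, by (10),
$$N|\ell^2R|=(1+\kappa)A,\qquad\kappa\asymp\beta^2.$$
Assign the ratio $\rho_i=N^{-1/2}$ to each tile, except for two tiles in every $T^5$-cell, which get $\rho_i^2=(1\pm t)/N$. Choose $0<t<\ell$ so that $\log((1+t)/N)/\log N$ is irrational. Then $\sum\rho_i^2=1$ and $\rho_i\sim T^{-80}$.

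Let $S_i$ be a similarity of $\mathbb R^3$ with ratio $\rho_i$ which maps $Q\times\{0\}$ onto a concentric homothetic copy $R_i$ of the $i$-th tile. The factor of homothety is $(1+\kappa)^{-1/2}+O(\ell)$. So the horizontal projections of the $R_i$ have mutual distances at least $c'\beta^2\ell^2$.

For $\theta\in[0,1]$ we deform this system. If $i$ is the $j$-th tile over its $\ell$-cell, add to $S_i$ a vertical translation of length $\theta j\ell^2/2\le1$. Let $E_\theta$ be the attractor, and let $\mu_\theta$ be the self-similar measure with weights $\rho_i^2$ and mass $A$.

*Step 2: separation.* The similarities map $\bar B(0,2T^{30})$ into itself. Thus each piece of $E_\theta$ lies within $O(\ell^2)$ of its translated tile. The pieces belonging to a $T^5$-cell have total mass equal to the area of that cell. Hence $\mu_\theta$ is $O(T^5)$-close to area measure on $Q\times\{0\}$.

Applying the $i$-th similarity, we see that the restriction of $\mu_\theta$ to the $i$-th piece is $O(T^{-75})$-close to area measure on the translate of $R_i$. Since $\beta^2\ell^2\ge T^{-60}$, the pieces have mutual distances at least
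$$g=T^{-61}.$$
Each piece has a $g/2$-net of $O(\ell^4/g^2)$ points, which makes $O(A/g^2)$ points in all.

Lemma 6 now applies. In its notation, $E_\theta$ has the Zador constant
$$c_T(\theta)=c_R(2)\,\Theta_\theta\,(L_\theta/2)^2,\tag{12}$$
which is continuous in $\theta$. We use (15) with $r_0=T^{-62}$. Its remainder term is $O(r_0^2/g^2)=O(T^{-2})$. Furthermore, $r_0/\rho_i\sim T^{18}$ and $\sum\rho_i^2\log(1/\rho_i)\sim80\log T$.

*Step 3: the density for $\theta=0$.* Project the area measures of the $R_i$ vertically onto the graph, and call their sum $\tilde\mu$. Then:

- $\mu_0$ and $\tilde\mu$ are $O(T^{-75})$-close;
- $\tilde\mu\le(1+C\ell)\nu$;
- over each $\ell$-cell, the mass of $\tilde\mu$ is at most $1+C\ell$ times that of $\nu'$.

Let $U\subseteq E_0$ have diameter $D\ge g$. If $D\le\sqrt\ell$, apply (11) to an $O(T^{-75})$-neighborhood of $U$. This neighborhood has diameter $D(1+O(T^{-14}))$, and $v^2=O(\ell)$. If $D>\sqrt\ell$, apply Lemma 2 to an $O(\ell)$-neighborhood of $U$, which has diameter $D(1+O(T^{-12}))$. In both cases $\mu_0(U)\le(1+o(\eta))\frac\pi4D^2$. Thus
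$$\Theta_0\le1+o(\eta).\tag{13}$$

*Step 4: the error for $\theta=0$.* For $r\ge r_0$, the measures $\mu_0$ and $\tilde\mu$ are $O(T^{-13}r)$-close. By Lemma 4, the bound of Lemma 1 holds for $\mu_0$ as well when $r_0\le r\le2T^{18}$. Each interval $[r_0,r_0/\rho_i]$ contains the support of $e$, and
$$\int_0^\infty e(r)\frac{dr}r=-\frac25\log T+O(\log k).$$
Therefore (15) gives $L_0\le2-\eta/200+o(\eta)$. Together with (12) and (13),
$$c_T(0)\le c_R(2)\Big(1-\frac\eta{200}+o(\eta)\Big)<c_R(2)\tag{14}$$
for all large $T$.

*Step 5: the case $\theta=1$.* A ball of radius $\ell$ meets pieces from $O(1)$ of the $\ell$-cells. Because of the vertical translations, it meets $O(1/\ell)$ pieces from each. Every piece has mass $O(\ell^4)$, so the ball has mass $O(\ell^3)$.

Thus a quantizer either has at least $c'A\ell^{-3}$ points, or leaves half of the mass at distance at least $\ell$. For $\ell^{5/4}\le r\le2\ell^{5/4}$, both alternatives make the expression in (2) at least $c'A\ell^{-1/2}$. These radii lie in every interval $[r_0,r_0/\rho_i]$. By (15), $L_1\ge c'\ell^{-1/2}/\log T$. Testing with $U=E_1$ shows $\Theta_1\ge c'$. Hence $c_T(1)\to\infty$.

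Fix $T_0$ with $c_{T_0}(0)<c_R(2)<c_{T_0}(1)$, and let $c_0=c_{T_0}(0)$. By continuity, $c_{T_0}$ takes every value in $[c_0,c_R(2)]$. By (14) and Step 5, every larger value is taken by $c_T$ for large $T$. $\square$

Theorems 2 and 3 combine to give the following.

**COROLLARY 1.** *1. The infimum $c_*$ of the Zador constants of $2$-sets in $\mathbb R^3$ lies strictly between the constants of the disc and of the hexagon:*
$$\frac18<c_*<\frac{5\pi}{72\sqrt3}.$$
*2. There is a compact $2$-set in $\mathbb R^3$, containing no regular $2$-set, on which (1) holds with $c=c_R(2)$ for every distribution.*

The gain in (14) is very small, and we have not tried to optimize it. The value of $c_*$ remains open. So does the question whether $c_R(s)$ can be undercut for integers $s\ge3$, since Lemma 1 relies on the explicit optimal quantizer of the plane.

## 5 Auxiliary results

We use the following density theorem (Falconer [4, Theorem 2.3]). Let $E$ be an $s$-set. For $\mathcal H^s$-almost every $x\in E$, the supremum of $\mathcal H^s(E\cap U)/\operatorname{diam}(U)^s$ over convex sets $U\ni x$ with $0<\operatorname{diam}U\le t$ tends to $1$ as $t\to0$.

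**LEMMA 3.** *Let $E$ be an $s$-set and $\epsilon>0$. There are Borel sets $E_\delta$, increasing to almost all of $E$ as $\delta\downarrow0$, such that $\mathcal H^s(E_\delta\cap U)\le(1+\epsilon)\operatorname{diam}(U)^s$ whenever $\operatorname{diam}U<\delta$.*

PROOF. Remove from $E$ all open convex sets $U$ of diameter less than $\delta$ with $\mathcal H^s(E\cap U)>(1+\epsilon)\operatorname{diam}(U)^s$, and apply the density theorem. $\square$

**LEMMA 4.** *For finite measures with compact support the following hold.*

1. *$\Phi(\mu,r)$ is increasing and subadditive in $\mu$, and continuous in $r$.*
2. *$\Phi(t\mu,r)=\sqrt t\,\Phi(\mu,t^{-1/4}r)$ for $t>0$. If $S\mu$ is the image of $\mu$ under a similarity of ratio $\rho$, then $\Phi(\rho^2S\mu,r)=\rho^2\Phi(\mu,r/\rho)$.*
3. *If $\mu$ and $\mu'$ are $\epsilon r$-close, $0<\epsilon\le1$, then $\Phi(\mu',r)\le(1+\epsilon)\Phi(\mu,r)+15\epsilon\,\mu(\mathbb R^d)$.*
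4. *Let the $\mu_i$ be carried by sets $F_i$ with mutual distances at least $g$. If the $F_i$ have $g/2$-nets with $m$ points in all, then $\sum_i\Phi(\mu_i,r)\le\Phi(\sum_i\mu_i,r)+mr^2$.*

PROOF. Statements 1 and 2 follow from (2). Statement 3 follows from $(x+\epsilon r)^2\le(1+\epsilon)x^2+2\epsilon r^2$. For 4, given $O$, quantize $\mu_i$ by the net of $F_i$ together with $\{a\in O:\operatorname{dist}(a,F_i)<g/2\}$. These subsets of $O$ are disjoint, and the error does not increase at any point of $F_i$. $\square$

**LEMMA 5.** *If $\Phi(\mu,r)\to L<\infty$ as $r\to0$, then $n\Delta_n(\mu)\to GL^2/4$.*

PROOF. Let $x_n(r)=\frac{36}5\Delta_n(\mu)/r^2$ and $y_n(r)=\frac{\sqrt3}2r^2n$. Then $\Phi=\min_n(x_n+y_n)$ and $x_ny_n=n\Delta_n/G$. If $L>0$, choosing $r$ with $y_n(r)=L/2$ shows $\liminf n\Delta_n\ge GL^2/4$.

Let $n(r)$ be a minimizer. If $L>0$, all $\Delta_n$ are positive, so $n(r)\to\infty$. Along $n(r)$ we then have $x+y\to L$ and $\liminf xy\ge L^2/4$. Hence $x,y\to L/2$. For $L=0$ this conclusion is trivial.

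Given $n$, now choose $r$ with $y_n(r)=L/2+\epsilon$. For large $n$ we have $n(r)\le n$, so $x_n(r)\le L/2+o(1)$. Thus $\limsup n\Delta_n\le G(L/2+\epsilon)L/2$. $\square$

Let $S_1,\dots,S_N$ be contracting similarities of $\mathbb R^3$ with ratios $\rho_i$. Assume that $\sum\rho_i^2=1$ and that some $\log\rho_i/\log\rho_j$ is irrational. Assume also that the pieces $S_i(E)$ of the attractor $E$ have mutual distances at least $g>0$, and $g/2$-nets with $m$ points in all. Let $\mu=\sum\rho_i^2S_i\mu$ have mass $A$. By Hutchinson [9], $E$ is a $2$-set and $\mu$ is a multiple of $\mathcal H^2_{|E}$. The images of $E$ under compositions of the $S_i$ are called cylinders. Put
$$\Theta=\sup\Big\{\frac{\mu(U)}{\frac\pi4\operatorname{diam}(U)^2}:U\subseteq E\text{ Borel},\ \operatorname{diam}U\ge g\Big\}.$$

For $P=\mu/A$, the existence of the limit in the next lemma is known [14], [8]. The description of Hausdorff measure through $\Theta$ and its continuity are also known (see Olsen [12]). We include a proof because we need the estimate (15).

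**LEMMA 6.** *1. The limit $L=\lim_{r\to0}\Phi(\mu,r)/A$ exists. For every $r_0>0$,*
$$0\le\sum_i\rho_i^2\int_{r_0}^{r_0/\rho_i}\Big(\frac{\Phi(\mu,r)}A-L\Big)\frac{dr}r\le\frac{mr_0^2}{2A}.\tag{15}$$
*2. $E$ has the Zador constant $c_R(2)\Theta(L/2)^2$ and contains no regular $2$-set.*

*3. The constant depends continuously on the translation parts of the $S_i$, as long as the distances between the pieces stay at least $g$.*

PROOF. 1. Let $\psi(u)=\Phi(\mu,e^{-u})/A$. Let $\xi$ take the value $\log(1/\rho_i)$ with probability $\rho_i^2$. By Lemma 4,
$$z(u):=\mathbb E\psi(u-\xi)-\psi(u)\in[0,me^{-2u}/A].$$
Thus $\psi1_{[0,\infty[}$ solves a non-arithmetic renewal equation. Its forcing term is bounded, piecewise continuous and exponentially decaying, hence directly Riemann integrable. The key renewal theorem (Feller [6, XI.1]) shows that $\psi$ converges. Integration gives
$$\int_u^\infty z(v)\,dv=\mathbb E\int_{u-\xi}^u(\psi(v)-L)\,dv,\tag{16}$$
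which implies (15).

2. A subset of $E$ with more than one point lies in a smallest cylinder. Mapping this cylinder back onto $E$ preserves $\mu(U)/\operatorname{diam}(U)^2$ and produces a set of diameter at least $g$. So $\mu(U)\le\Theta\frac\pi4\operatorname{diam}(U)^2$ for all $U$, whence $\mu\le\Theta\frac\pi4\mathcal H^2_{|E}$. The density theorem shows that the factor of proportionality is at most $\Theta\pi/4$, which is the same inequality. For the converse, let $U\subseteq E$ be compact with $\mu(U)>0$. Its complement in $E$ is a countable disjoint union of cylinders. Remove the copy of $U$ from each of them and repeat. Starting from cylinders of arbitrarily small diameter, this covers almost all of $E$ by small disjoint copies of $U$. Hence $\mathcal H^2(E)\le A\operatorname{diam}(U)^2/\mu(U)$, and therefore
$$\mu=\Theta\tfrac\pi4\mathcal H^2_{|E}.\tag{17}$$

We claim that for $P=q\mu+P_s$, with $P_s$ singular,
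$$\lim_{r\to0}\Phi(P,r)=L\int\sqrt q\,d\mu.\tag{18}$$
If $P_s=0$ and $q$ is constant on the cylinders of one generation, this follows from part 1 and Lemma 4.

As $t\to0$, a compact set $F\subseteq E$ is covered by at most $C(\mu(F)+o(1))/t^2$ cylinders of diameter at most $t$, where $C$ depends on the system. Take $t$ proportional to $r$ and optimize the factor. For every finite measure $P'$ on $F$ this gives
$$\limsup_{r\to0}\Phi(P',r)\le C\sqrt{P'(F)\mu(F)}.$$
By inner regularity and subadditivity, $\Phi(P_s,r)\to0$. The same bound shows that replacing $q$ by $q'$ changes the upper and lower limits of $\Phi(P,r)$ by at most $C\|q-q'\|_{L^1(\mu)}^{1/2}$. Approximation proves (18). Lemma 5 and (17) now give
$$n\Delta_n(P)\to\frac{GL^2}4\Big(\int\sqrt q\,d\mu\Big)^2=c_R(2)\,\Theta\,(L/2)^2\,I_E(P)^2.$$

Every $x\in E$ lies in cylinders of arbitrarily small diameter $t$, whose mass is proportional to $t^2$ and whose distance from the rest of $E$ is at least a fixed multiple of $t$. So the blow-ups of $\mu$ at $x$ cannot converge to a multiple of area on a plane. They would do so at almost every point of a regular subset (Mattila [11, Chapter 16]).

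3. Change the translations by at most $\epsilon$. The points of the two attractors with the same address then differ by $O(\epsilon)$. Corresponding sets have equal mass and diameters differing by $O(\epsilon)$, so $\Theta$ is continuous. By Lemma 4, $\psi$ varies continuously, locally uniformly in $u$. The bound on $z$ is locally uniform in the translations, so (16) shows that $L$ is continuous. $\square$
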